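# Instance-Optimal Perturbation Bounds for the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse generalized eigenvalue problem (SGEP) asks for the sparse leading eigenvector of a matrix pair observed with noise. Cai, Fang and Li bounded the error of the sparse Rayleigh quotient maximizer by the ratio of the noise level to the eigengap, plus a term for missed support. We show that the eigengap does not determine the best achievable error. For each individual pair, we characterize this error by a residual modulus, up to a rescaling of the noise level. For one eigenvector and noise below an explicit threshold, the rescaling factor is universal. For eigenspaces of any dimension, the characterization needs no eigengap, and the factor is independent of all dimensions. On some pairs with gap $g$ and noise level $\epsilon\le g$, the optimal error has order $\epsilon/\sqrt g$, whereas the maximizer has error of order $\epsilon/g$ even when it is given the true support.

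## 1 Introduction

Given symmetric $p\times p$ matrices $\widetilde A,\widetilde B$ and a sparsity level $k$, the SGEP is the program

$$\max_{x\neq0}\ \frac{x^{\rm T}\widetilde Ax}{x^{\rm T}\widetilde Bx}\quad\text{subject to}\quad\|x\|_0\le k. \tag{1}$$

The data have the form $\widetilde A=A+E$ and $\widetilde B=B+F$, where $B\succ0$ and $E,F$ are symmetric noise matrices. The target is the leading eigenvector $u_1$ of $(A,B)$, whose support $\mathcal S$ has size $s$.

The main theorem of Cai, Fang and Li [2, Theorem 1] concerns a solution $x_*$ of (1). It states that

$$\sin\theta(u_1,x_*)\le\frac1{\tilde c_{\mathcal K}}\left(\frac{C_\epsilon\,\epsilon}{c_{\mathcal K}\sin(\phi_1-\tilde\phi_2)}+\frac{C_\delta\,\delta}{\sin(\phi_*-\tilde\phi_2)}\right). \tag{2}$$

Here $\epsilon$ is the noise level on small principal submatrices, and $\delta$ is a residual on the part of $\mathcal S$ missed by $x_*$. The sines are eigengaps, and $c_{\mathcal K},\tilde c_{\mathcal K}$ are Crawford numbers. Their lower bound [2, Theorem 2] applies only to $x_*$, and it differs from (2) by a factor that grows with the conditioning of the pair. They leave open the upper and lower bounds for several eigenvectors.

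Other analyses also rely on the eigengap. In [11], a truncated Rayleigh flow is analyzed through the gap and the Crawford number. In [13] and [10], constrained maximizers are bounded without a support term, for sparse principal subspaces and for generative priors respectively. Frobenius norm rates for sparse generalized eigenspaces are given in [5, 6]. In [1], a spectral norm rate free of the subspace dimension is proved for covariances equal to the identity plus a low-rank matrix. Recently, [9] gave a combinatorial algorithm for general covariances with a gap. The lower bounds in this literature concern the worst member of a class, and do not say what is possible for a given pair.

This paper determines what is possible for a given pair. First, we construct an estimator with error at most $\omega_1(2\epsilon)$, where $\omega_1$ is a residual modulus of $(A,B)$. Below an explicit noise threshold, every estimator that is correct on noiseless data has worst-case error at least $\omega_1(\epsilon/6)$ at the same pair (Theorems 2 and 3). Second, we prove such a characterization for leading eigenspaces of any dimension $r$, with no gap assumption (Theorems 4 and 5). This answers the question of [2] on bounds for several eigenvectors. Third, we show that maximization can lose a factor of order $g^{-1/2}$ or $\sqrt r$ against our estimators (Propositions 1 and 2).

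Several ideas are borrowed. Minimizing a residual in place of optimizing a Rayleigh quotient is the principle of Jia's refined Ritz vectors; see [8]. Converting a residual into a low-rank perturbation is classical backward error analysis [7, 12]. Minimum distance estimation and the two-point argument follow Donoho and Liu [4]. Our main technical step is to evaluate the backward error when the perturbation is measured on small submatrices and the prescribed subspace must be *leading* for the whole pair.

Section 2 fixes the model. Section 3 treats one eigenvector, and Section 4 treats eigenspaces. Section 5 gives the separating examples, and Section 6 concludes. Proofs are in Sections 7–9.

**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_B^2=x^{\rm T}Bx$. For an index set $\mathcal K$, the subvector is $x[\mathcal K]$ and the principal submatrix is $A_{\mathcal K}$. Put $\|x\|_{(k)}=\max_{|\mathcal K|\le k}\|x[\mathcal K]\|$. A matrix, or its column space, is $k$-sparse if it has at most $k$ nonzero rows. For subspaces of equal dimension, we use the metric
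$$d(\mathcal U,\mathcal V)=\max_{v\in\mathcal V,\ \|v\|=1}{\rm dist}(v,\mathcal U),$$
which is the sine of the largest principal angle. For lines it equals $\sin\theta$.

## 2 Preliminary

**Applications** In sparse principal component analysis, $A$ is a covariance matrix $\Sigma$ and $B=I$. In sparse canonical correlation analysis, one may take $A=\Sigma$ and let $B$ be its block diagonal part [6]. The data are the sample versions. Our theorems are deterministic and assume no distribution for the noise.

**Technical preparation** Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $(A,B)$, and let $\phi_i=\arctan\lambda_i$. The Crawford number is
$$c(A,B)=\min_{\|x\|=1}\sqrt{(x^{\rm T}Ax)^2+(x^{\rm T}Bx)^2}.$$
Fix $r\le k$ with $r<p$.

**Definition 1** *A leading eigenspace is an $r$-dimensional space spanned by eigenvectors for $\lambda_1,\dots,\lambda_r$. An instance is a triple $(A,B,\mathcal U)$ in which $B\succ0$ and $\mathcal U$ is a $k$-sparse leading eigenspace of $(A,B)$.*

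We measure noise in the norm
$$\|(E,F)\|_{\rm sp}=\max_{|\mathcal K|\le2k}\sqrt{\|E_{\mathcal K}\|^2+\|F_{\mathcal K}\|^2}.$$
For $k\ge\max\{s,2\}$, this lies between the noise level of [2] and six times that level. To see the upper bound, split $\mathcal K$ into at most six blocks of size at most $k/2$.

**Definition 2** *An estimator maps $(\widetilde A,\widetilde B)$ to an $r$-dimensional subspace. Fix an instance $(A,B,\mathcal U)$.*

- *The risk $\mathcal R_\epsilon$ is the supremum of the distance from the output to $\mathcal U$ over $\|(E,F)\|_{\rm sp}\le\epsilon$.*
- *The local risk $\mathcal R^{\rm loc}_\epsilon$ is the supremum of the risks at all instances $(A',B',\mathcal U')$ with $\|(A'-A,B'-B)\|_{\rm sp}\le2\epsilon$.*
- *The estimator is exact if it is correct on the noiseless data of every instance with $\lambda_r>\lambda_{r+1}$.*

For example, $x_*$ is exact. All our general lower bounds use the following observation.

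**Lemma 1** *Let $(A',B',\mathcal V)$ be an instance with a unique leading eigenspace, and let $\eta=\|(A'-A,B'-B)\|_{\rm sp}$. If $\eta\le\epsilon$, every exact estimator has $\mathcal R_\epsilon\ge d(\mathcal U,\mathcal V)$. If $\eta\le2\epsilon$, every estimator has $\mathcal R^{\rm loc}_\epsilon\ge d(\mathcal U,\mathcal V)/2$.*

For the first claim, use $(A',B')$ as the data. For the second, use the midpoint of the two pairs and the triangle inequality.

We also need three standard facts.

**F1** An $r$-dimensional space $\mathcal V$ is leading if and only if $A\mathcal V\subset B\mathcal V$ and, for some $\mu$, the form $A-\mu B$ is nonnegative on $\mathcal V$ and nonpositive on its $B$-orthogonal complement. Hence $\mathcal V$ remains leading for every principal subpair containing its support.

**F2** If $H,H'$ are symmetric and $\|H-H'\|\le\tau$, their leading eigenspaces are within distance $2\tau/(\lambda_r(H)-\lambda_{r+1}(H))$. This follows from the $\sin\Theta$ theorem [3] and Weyl's inequality.

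**F3** If $Y,P\succeq0$, then
$$\|Y^{1/2}PY^{1/2}\|=\|P^{1/2}YP^{1/2}\|\le\max_{\|a\|=1}a^{\rm T}YPa,$$
because the common norm is a real eigenvalue of $YP$.

## 3 Understanding of the Leading Eigenvector

In this section $r=1$ and $\|u_1\|=1$. As in [2, Lemma 1], on which (2) rests, we assume that the underlying matrix $A$ is positive semidefinite.

### 3.1 On the Rayleigh Quotient Maximizer

We begin with a sharper form of (2), which serves as a baseline. Only in this subsection is $k<s$ allowed.

**Theorem 1** *Let $x_*$ be a unit solution of (1) with value $\rho_*=\tan\phi_*$. Let $\mathcal K=\mathcal S\cup{\rm supp}(x_*)$, and suppose $\widetilde B_{\mathcal K}\succ0$. Let $\tan\psi$ be the second eigenvalue of $(A_{\mathcal K},B_{\mathcal K})$, and put*
$$c_{\mathcal K}=c(A_{\mathcal K},B_{\mathcal K}),\qquad \epsilon_{\mathcal K}^2=\|E_{\mathcal K}\|^2+\|F_{\mathcal K}\|^2,\qquad \delta_0=\|(\widetilde A_{\mathcal K}-\rho_*\widetilde B_{\mathcal K})x_*[\mathcal K]\|.$$
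*If $\phi_*>\psi$, then*
$$\sin\theta(u_1,x_*)\le\frac{\epsilon_{\mathcal K}+\delta_0\cos\phi_*}{c_{\mathcal K}\sin(\phi_*-\psi)}.$$
*If also $k\ge s$, then, whether or not $x_*$ finds the support,*
$$\tan\frac{\theta(u_1,x_*)}2\le\frac{\epsilon_{\mathcal K}}{c_{\mathcal K}\sin(\phi_*-\psi)}.$$

**Remark**: In the notation of (2), $\delta_0=\tilde c_{\mathcal K}\delta$. The condition $\phi_*>\psi$ is weaker than condition (8) of [2]. The support term is removed by comparing objective values, as in [10, 13]. What Theorem 1 adds is an explicit form without the matrix-dependent constants $C_\epsilon,C_\delta$.

### 3.2 On the Optimal Estimator

Once its support is chosen, $x_*$ solves the eigenvector equation only on the rows in that support. The remaining rows also carry information. To use them, put
$$M_\phi=\sin\phi\,B-\cos\phi\,A,\qquad|\phi|\le\pi/2.$$
For a unit $k$-sparse vector $v$, define
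$$\ell(v,\phi)=\max\Big\{\|M_\phi v\|_{(k)},\ \max_{\|y\|=1,\ \|y\|_0\le k}\big(-y^{\rm T}M_\phi y\big)\Big\}.$$
The first entry tests whether $v$ is an eigenvector. The second tests whether its eigenvalue is the largest.

Let $\tilde\ell$ be the same function computed from $(\widetilde A,\widetilde B)$. Our estimator and modulus are

$$(\hat x,\hat\phi)\in\arg\min_{v,\phi}\tilde\ell(v,\phi),\qquad \omega_1(t)=\sup\Big\{\sin\theta(u_1,v):\min_\phi\ell(v,\phi)\le t\Big\}. \tag{3}$$

The minimum exists by compactness. The estimator uses $k$, but neither $\epsilon$ nor the gap. Write $\Delta=c(A,B)\sin(\phi_1-\phi_2)$.

**Upper Bound**

**Theorem 2** *The estimator $\hat x$ is exact. For every $\epsilon>0$,*
$$\mathcal R_\epsilon(\hat x)\le\omega_1(2\epsilon),\qquad\mathcal R_\epsilon^{\rm loc}(\hat x)\le2\omega_1(4\epsilon).$$
*If $3\epsilon\le\min\{\Delta,\lambda_{\min}(B)\}$, then $\omega_1(2\epsilon)\le2\sqrt2\,\epsilon/(\Delta-2\epsilon)$.*

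**Lower Bound**

**Theorem 3** *Suppose $0<3\epsilon\le\min\{\Delta,\lambda_{\min}(B)\}$.*

**Case (a)** *Every exact estimator has $\mathcal R_\epsilon\ge\omega_1(\epsilon/6)$.*

**Case (b)** *Every estimator has $\mathcal R^{\rm loc}_\epsilon\ge\frac12\omega_1(\epsilon/3)$.*

**Remark**: In this range, $\hat x$ at noise level $\epsilon/12$ is at least as accurate as any exact estimator at level $\epsilon$. This holds at each pair, whatever its norm and condition number. We compare noise levels because the modulus may jump when a new support becomes plausible.

## 4 Understanding of Leading Eigenspaces

We now allow any $r$ and any symmetric $A$, and we make no gap assumption. Choose a basis $U$ of $\mathcal U$ with
$$U^{\rm T}BU=I,\qquad AU=BU\Lambda,\qquad\Lambda={\rm diag}(\lambda_1,\dots,\lambda_r).$$
Let $b_-$ and $b_+$ be the smallest and largest eigenvalues among all $B_{\mathcal K}$ with $|\mathcal K|\le2k$. Put $\kappa=b_+/b_-$ and $L=1+\|\Lambda\|$.

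### 4.1 Backward Error

For a $k$-sparse space $\mathcal V$ of dimension $r$, define
$$\beta(\mathcal V)=\inf\{\|(A'-A,B'-B)\|_{\rm sp}:(A',B',\mathcal V)\text{ is an instance}\}.$$
The usual residual detects only whether $\mathcal V$ is invariant. To detect whether it is leading, we fix both the basis and the eigenvalue matrix.

**Definition 3** *A basis $V$ of $\mathcal V$ is aligned if $V^{\rm T}BV=I$ and $U^{\rm T}BV$ is symmetric positive semidefinite. Its residual is*
$${\rm res}(V)=\max\big\{\|x^{\rm T}(AV-BV\Lambda)\|:\ \|x\|_0\le k,\ \|x\|_B=1\big\}.$$
*The modulus $\omega(t)$ is the supremum of $d(\mathcal U,\mathcal V)$ over all $k$-sparse $\mathcal V$ having an aligned basis with ${\rm res}(V)\le t$.*

Aligned bases exist by polar decomposition. The next lemma explains why alignment suffices, even when the two eigenspaces are far apart.

**Lemma 2** *Let $H,H'$ be symmetric, and let $U,V$ be orthonormal bases of their respective leading eigenspaces. If $U^{\rm T}V$ is symmetric positive semidefinite, then*
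$$\|U^{\rm T}HU-V^{\rm T}H'V\|\le6\|H-H'\|.$$

**Lemma 3** *Let $V$ be any aligned basis of a $k$-sparse space $\mathcal V$.*

**(a)** *If $\beta(\mathcal V)<b_-/4$, then*
$${\rm res}(V)\le\frac{63L}{b_-}\beta(\mathcal V),\qquad(\lambda_r-\lambda_{r+1})\,d(\mathcal U,\mathcal V)\le\frac{18\sqrt\kappa L}{b_-}\beta(\mathcal V).$$

**(b)** *If $t>0$ and ${\rm res}(V)\le t$, there is a symmetric $A'$ with $\|(A'-A,0)\|_{\rm sp}\le7b_+t$ such that $\mathcal V$ is the unique leading eigenspace of $(A',B)$.*

### 4.2 Upper and Lower Bounds

Define $\tilde\beta$ by replacing $(A,B)$ with $(\widetilde A,\widetilde B)$ in $\beta$. Let $\widehat{\mathcal U}$ minimize $\tilde\beta$ over all $k$-sparse spaces of dimension $r$. This set is compact. The function $\tilde\beta$ is continuous, since a small rotation of $\mathcal V$ can be applied to a nearly optimal pair, and such pairs are uniformly bounded. Thus a minimizer exists.

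**Theorem 4** *The estimator $\widehat{\mathcal U}$ is exact. For $0<\epsilon<b_-/16$,*
$$\mathcal R_\epsilon(\widehat{\mathcal U})\le\omega\Big(\frac{126L\epsilon}{b_-}\Big),\qquad\mathcal R^{\rm loc}_\epsilon(\widehat{\mathcal U})\le2\omega\Big(\frac{252L\epsilon}{b_-}\Big).$$
*If $\lambda_r>\lambda_{r+1}$, then also*
$$\mathcal R_\epsilon(\widehat{\mathcal U})\le\frac{36\sqrt\kappa L\,\epsilon}{b_-(\lambda_r-\lambda_{r+1})}. \tag{4}$$

**Theorem 5** *Let $\epsilon>0$.*

**Case (a)** *Every exact estimator has $\mathcal R_\epsilon\ge\omega(\epsilon/(7b_+))$.*

**Case (b)** *Every estimator has $\mathcal R_\epsilon^{\rm loc}\ge\frac12\omega(2\epsilon/(7b_+))$.*

The noise levels in these two theorems differ by a universal multiple of $\kappa L$. No factor involving $p$, $k$, $r$ or the gap appears.

**Remark**: Suppose $r=1$, $B=I$ and $\lambda_1>\lambda_2$. A sufficiently small residual forces ${\rm supp}(v)\supset\mathcal S$. Writing $v=\cos\theta\,u_1+\sin\theta\,h$ then shows that $\omega(t)=t/\sigma$ for small $t$, where
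$$\sigma=\min\big\{\|(A-\lambda_1I)h\|_{(k)}:\ \|h\|=1,\ h\perp u_1,\ |\mathcal S\cup{\rm supp}(h)|\le k\big\}.$$
So a restricted singular value replaces the eigengap. It is at least $\lambda_1-\lambda_2$ and can be much larger.

**Connection to the literature** Take $n\ge k\log p$ Gaussian samples whose covariance has spectrum bounded away from zero and infinity. In both applications of Section 2, the noise level is $O(\sqrt{k\log p/n})$ with probability at least $1-1/p$; see [9, Corollary 1]. Then (4) gives spectral norm error
$$O\left(\frac1{\lambda_r-\lambda_{r+1}}\sqrt{\frac{k\log p}n}\right)$$
for every $r$. The independence of $r$ found in [1] therefore extends to general covariances and to canonical correlation analysis.

## 5 Separating Examples

### 5.1 Dependence on the Eigengap

**Proposition 1** *Let $r=1$, $k\ge2$, $p\ge3k$ and $0<g\le1/2$. There is an instance with $s=k$, $B=I$, $I\preceq A\preceq2I$ and $\lambda_1-\lambda_2=g$ for which the following hold whenever $0<\epsilon\le1/8$.*

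**(a)** *We have $\mathcal R_\epsilon(\hat x)\le64\epsilon/\sqrt g$. Every exact estimator has $\mathcal R_\epsilon\ge\min\{1,\epsilon/(10\sqrt g)\}$.*

**(b)** *If $\epsilon\le g$, there is a perturbation of size $\epsilon$ with the following property. Every maximizer of the perturbed Rayleigh quotient, over any set containing the unit vectors supported in $\mathcal S$, has error at least $\epsilon/(6g)$.*

Part (b) covers $x_*$ for every cardinality bound at least $s$. It also covers the oracle estimator, which solves the eigenproblem on the true support and is the benchmark attained in [2, Theorem 5]. At $\epsilon=g\to0$, their errors stay at least $1/6$, while ours tends to zero. Thus no improved analysis of $x_*$ could yield Theorem 2.

For Gaussian samples from this instance, $\hat x$ is consistent once $ng/(k\log p)\to\infty$. Bounds based on the gap require $ng^2/(k\log p)\to\infty$.

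### 5.2 Dependence on the Dimension

The usual extension of (1) maximizes ${\rm tr}(X^{\rm T}\widetilde AX)$ over $k$-sparse $X$ with $X^{\rm T}\widetilde BX=I_r$; see [6, 13]. It cannot satisfy a bound like (4).

**Proposition 2** *Let $r\ge2$, $k=2r-1$, $p\ge3r-2$ and $0<\epsilon<1/16$. There are an instance with $B=I$ and $\lambda_r-\lambda_{r+1}=1$, and a perturbation of size $\epsilon$, for which every trace maximizer has error at least $\frac12\min\{1,\epsilon\sqrt{r-1}\}$. On this instance, $\mathcal R_\epsilon(\widehat{\mathcal U})\le108\epsilon$.*

## 6 Conclusion

The optimal error in the SGEP is governed, pair by pair, by a residual modulus. This holds for leading eigenspaces of every dimension, and it can improve on the eigengap rate by an unbounded factor. Our lower bounds concern worst-case noise, and we do not claim that the factor $\kappa L$ in Section 4 is sharp. Like (1), our estimators search over supports. It remains to determine on which instances the same accuracy is attainable in polynomial time.

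---

**Outline of Supplementary Material.** Section 7 proves Theorems 1–3. Section 8 proves the eigenspace results, and Section 9 verifies the examples.

## 7 Proofs of Bounds for the Leading Eigenvector

Let $\widetilde M_\phi$ be $M_\phi$ computed from the data. By Cauchy–Schwarz, $G=\widetilde M_\phi-M_\phi=\sin\phi\,F-\cos\phi\,E$ satisfies
$$\|G_{\mathcal K}\|\le\sqrt{\|E_{\mathcal K}\|^2+\|F_{\mathcal K}\|^2}. \tag{5}$$

Let $\mathcal K\supset\mathcal S$, and let $\tan\psi$ be the second eigenvalue of $(A_{\mathcal K},B_{\mathcal K})$. Every $x$ supported in $\mathcal K$ splits as $x=\alpha u_1+w$ with $w^{\rm T}Bu_1=0$. For $\psi\le\phi\le\pi/2$,
$$w^{\rm T}M_\phi u_1=0,\qquad w^{\rm T}M_\phi w\ge c_{\mathcal K}\sin(\phi-\psi)\|w\|^2. \tag{6}$$
The equality holds because $M_\phi u_1$ is a multiple of $Bu_1$. For the inequality, the point $(w^{\rm T}Bw,w^{\rm T}Aw)$ has length at least $c_{\mathcal K}\|w\|^2$ and polar angle in $[0,\psi]$. If $\|x\|=1$, we also have $\sin\theta(u_1,x)\le\|w\|$.

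**Proof of Theorem 1** Take $\phi=\phi_*$, put $\gamma=c_{\mathcal K}\sin(\phi_*-\psi)$, and split $x_*=\alpha u_1+w$. We may assume $w\ne0$. By (5) and (6),
$$\gamma\|w\|^2\le w^{\rm T}M_\phi x_*=w^{\rm T}(\widetilde M_\phi-G)x_*\le\|w\|(\delta_0\cos\phi_*+\epsilon_{\mathcal K}).$$
This is the first bound.

If $k\ge s$, then $u_1$ is feasible, so $x_*^{\rm T}\widetilde M_\phi x_*=0\le u_1^{\rm T}\widetilde M_\phi u_1$. Consequently,
$$0\ge(x_*-\alpha u_1)^{\rm T}\widetilde M_\phi(x_*+\alpha u_1)\ge\gamma\|w\|^2-\epsilon_{\mathcal K}\|w\|\,\|x_*+\alpha u_1\|.$$
Put $z=2\alpha u_1^{\rm T}x_*/(1+\alpha^2)\le\cos\theta$. Then
$$\frac{\epsilon_{\mathcal K}^2}{\gamma^2}\ge\frac{\|x_*-\alpha u_1\|^2}{\|x_*+\alpha u_1\|^2}=\frac{1-z}{1+z}\ge\tan^2\frac\theta2.\qquad\square$$

The next two proofs share a step. Write $c=c(A,B)$. We claim that $\ell(v,\phi)\le t<\min\{\Delta,\lambda_{\min}(B)\}$ implies
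$$\phi_2<\phi<\pi/2,\qquad c\sin(\phi-\phi_2)\ge\Delta-t. \tag{7}$$

Indeed, $|v^{\rm T}M_\phi v|\le t$ excludes $\phi=\pi/2$. Since $u_1^{\rm T}Au_1\ge c\sin\phi_1\ge\Delta$, any $\phi\le0$ would give $u_1^{\rm T}M_\phi u_1\le-\min\{\Delta,\lambda_{\min}(B)\}<-t$. Hence $\phi>0$. The claim is clear if $\phi\ge\phi_1$. Otherwise
$$c\sin(\phi_1-\phi)\le-u_1^{\rm T}M_\phi u_1\le t<\Delta,$$
so $\phi>\phi_2$. Subadditivity of the sine then gives $\Delta\le t+c\sin(\phi-\phi_2)$.

**Proof of Theorem 2** By (5), $\ell(v,\phi)$ is 1-Lipschitz in the pair for $\|\cdot\|_{\rm sp}$. It vanishes at the leading eigenpair of any instance. Conversely, $\ell(v,\phi)=0$ forces $\tan\phi$ to be an eigenvalue with eigenvector $v$, and to be at least $\lambda_1$. This proves exactness.

Next,
$$\ell(\hat x,\hat\phi)\le\tilde\ell(\hat x,\hat\phi)+\epsilon\le\tilde\ell(u_1,\phi_1)+\epsilon\le2\epsilon,$$
which bounds the risk. Suppose instead that the data come from an instance within $2\epsilon$ of $(A,B)$. Then $\ell(\hat x,\hat\phi)\le4\epsilon$, and $\ell\le2\epsilon$ at the leading eigenpair of that instance. The triangle inequality bounds the local risk.

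Finally, let $\ell(v,\phi)\le t=2\epsilon$ and split $v=\alpha u_1+w$. The vector $w$ is $2k$-sparse. Using (7), and (6) on the full index set, we get
$$(\Delta-t)\|w\|^2\le w^{\rm T}M_\phi v\le\sqrt2\,t\|w\|.\qquad\square$$

**Proof of Theorem 3** Let $0<t\le\epsilon/3$ and $\ell(v,\phi)\le t$. By Lemma 1, it suffices to construct an instance within $6t$ of $(A,B)$ whose unique leading eigenvector is $v$.

For $x=\alpha u_1+w$ we have $\alpha^2\le2\|x\|^2+2\|w\|^2$. Thus (6) and (7) give
$$x^{\rm T}M_\phi x\ge-t\alpha^2+(\Delta-t)\|w\|^2\ge-2t\|x\|^2+(\Delta-3t)\|w\|^2.$$
Here $\Delta>3t$, and for $w=0$ the middle expression equals $-t\|x\|^2$. Hence $M_\phi+2tI\succ0$.

Put $\Pi=I-vv^{\rm T}$, $m=v^{\rm T}M_\phi v\in[-t,t]$ and $q=\Pi M_\phi v$. Define
$$G=2t\Pi-(t+m)vv^{\rm T}+t^{-1}(q-tv)(q-tv)^{\rm T}.$$
Since $M_\phi=\Pi M_\phi\Pi+qv^{\rm T}+vq^{\rm T}+mvv^{\rm T}$, expansion yields
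$$M_\phi+G=\Pi(M_\phi+2tI)\Pi+t^{-1}qq^{\rm T}.$$
This matrix is positive semidefinite, and its kernel is the line through $v$.

Set $A'=A-\cos\phi\,G$ and $B'=B+\sin\phi\,G$. We have $B'\succ0$, because $G\succeq-2tI$, $\sin\phi>0$ and $2t<\lambda_{\min}(B)$. Also $\sin\phi\,B'-\cos\phi\,A'=M_\phi+G$ and $\cos\phi>0$. So $v$ is the unique leading eigenvector of $(A',B')$.

It remains to bound $G_{\mathcal K}$ for $|\mathcal K|\le2k$. The first two terms of $G$ have orthogonal ranges, so their sum has norm at most $2t$. Let $\mathcal T=\mathcal K\cup{\rm supp}(v)$, which has at most $3k$ elements. The vector $q[\mathcal T]$ is the projection of $(M_\phi v)[\mathcal T]$ orthogonal to $v[\mathcal T]$. Hence $\|(q-tv)[\mathcal T]\|^2\le3t^2+t^2$, and $\|G_{\mathcal K}\|\le6t$. $\square$

## 8 Proofs of Bounds for Leading Eigenspaces

**Proof of Lemma 2** Put
$$\tau=\|H-H'\|,\quad C=U^{\rm T}V,\quad\Lambda=U^{\rm T}HU,\quad\Lambda'=V^{\rm T}H'V,\quad X=\Lambda-\Lambda'.$$
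The hypotheses are symmetric in the two matrices. We may therefore assume $Xx=\xi x$ with $\|x\|=1$ and $\xi=\|X\|>0$. From $\Lambda C-C\Lambda'=U^{\rm T}(H-H')V$ and the symmetry of $C$ and $\Lambda$,
$$\xi\,x^{\rm T}Cx=x^{\rm T}(\Lambda C-C\Lambda')x\le\tau. \tag{8}$$

This bounds $\xi$ unless $x$ lies mostly in directions where the principal angles are nearly right angles. For those directions we use the leading property.

Shift both matrices by the same multiple of $I$ so that $\lambda_r(H')=0$. Then $\Lambda'\succeq0$, and $H'$ is nonpositive on the orthogonal complement of the range of $V$. By Weyl's inequality, $P=\Lambda+\tau I\succeq0$. Also $X\preceq P$.

Let $W=U-VC$ and $Y=I-C^2$. Then $V^{\rm T}W=0$, $\|W\|\le1$ and $W^{\rm T}U=Y$. Therefore
$$Y\Lambda=W^{\rm T}HU=W^{\rm T}H'W+W^{\rm T}(H-H')U.$$
The first term on the right is negative semidefinite. So $a^{\rm T}YPa\le2\tau$ for every unit $a$, and F3 gives $\|Y^{1/2}PY^{1/2}\|\le2\tau$.

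Put $y=Y^{1/2}x$, so that $\|y\|\le1$. Since $Y^{1/2}\succeq I-C$, (8) gives $x^{\rm T}y\ge1-\tau/\xi$. Using $X\succeq\xi(2xx^{\rm T}-I)$ and $2z^2-1\ge4z-3$, we conclude that
$$2\tau\ge y^{\rm T}Py\ge y^{\rm T}Xy\ge\xi\big(2(x^{\rm T}y)^2-1\big)\ge\xi-4\tau.\qquad\square$$

**Proof of Lemma 3(a)** Fix $\eta$ with $\beta(\mathcal V)<\eta\le b_-/4$. Choose an instance $(A',B',\mathcal V)$ with $A'=A+E$, $B'=B+F$ and $\|(E,F)\|_{\rm sp}\le\eta$. Put $\nu=\eta/b_-\le1/4$. For $x,y$ supported in a common set of size at most $2k$,
$$|x^{\rm T}Ey|,\ |x^{\rm T}Fy|\le\nu\|x\|_B\|y\|_B. \tag{9}$$

Let $l=(\|\Lambda\|+\nu)/(1-\nu)$, so that $1+l\le4L/3$. The top eigenvalue $\lambda_1'$ of $(A',B')$ is attained in the sparse space $\mathcal V$, so (9) gives $\lambda_1'\le l$. The Courant–Fischer principle with trial space $\mathcal U$ gives $\lambda_r'\ge-l$.

We first move the whole perturbation into the first matrix. Let $Q$ be a $B'$-orthonormal eigenbasis of $\mathcal V$, and put $\mu=\lambda_r'$. The spectral decomposition reads
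$$A'=\mu B'+B'QDQ^{\rm T}B'-N,\qquad0\preceq D\preceq2lI,\quad N\succeq0,\quad NQ=0.$$
Define $A''=\mu B+BQDQ^{\rm T}B-N$. By F1, $\mathcal V$ is leading for $(A'',B)$. Moreover,
$$A''-A=E-\mu F-FQDQ^{\rm T}B'-BQDQ^{\rm T}F.$$

Let $x,y$ have unit $B$-norm and be supported in a set $\mathcal K\supset{\rm supp}(V)$ of size at most $2k$. By (9), $\|Qa\|_B\le\|a\|/\sqrt{1-\nu}$ for all $a$. It follows that
$$\|Q^{\rm T}Fx\|\le\frac\nu{\sqrt{1-\nu}},\qquad\|Q^{\rm T}Bx\|\le\frac1{\sqrt{1-\nu}},\qquad\|Q^{\rm T}B'x\|\le\sqrt{1+\nu}\le\frac1{\sqrt{1-\nu}}.$$
The same bounds hold for $y$. Hence
$$|x^{\rm T}(A''-A)y|\le\nu(1+l)+\frac{4l\nu}{1-\nu}\le9L\nu=:\tau. \tag{10}$$

Now take $\mathcal K={\rm supp}(U)\cup{\rm supp}(V)$ and set
$$H=B_{\mathcal K}^{-1/2}A_{\mathcal K}B_{\mathcal K}^{-1/2},\qquad H'=B_{\mathcal K}^{-1/2}A''_{\mathcal K}B_{\mathcal K}^{-1/2}.$$
By (10), $\|H-H'\|\le\tau$. Restrict $U,V$ to the rows in $\mathcal K$ and multiply them by $B_{\mathcal K}^{1/2}$. By F1 and alignment, the resulting bases satisfy the hypotheses of Lemma 2. Thus $\Lambda''=V^{\rm T}A''V$ obeys $\|\Lambda''-\Lambda\|\le6\tau$. Since $A''V=BV\Lambda''$,
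$$AV-BV\Lambda=(A-A'')V+BV(\Lambda''-\Lambda).$$
Testing against a $k$-sparse vector of unit $B$-norm and using (10) gives ${\rm res}(V)\le7\tau$.

For the second inequality, we may assume $|\mathcal K|>r$, since otherwise $\mathcal U=\mathcal V$. By interlacing, $\lambda_r(H)-\lambda_{r+1}(H)\ge\lambda_r-\lambda_{r+1}$. Passing from the $B$-norm to the Euclidean norm on $\mathcal K$ increases relative distances by at most a factor $\sqrt\kappa$. So F2 gives $(\lambda_r-\lambda_{r+1})d(\mathcal U,\mathcal V)\le2\sqrt\kappa\,\tau$. Let $\eta\downarrow\beta(\mathcal V)$ in both bounds. $\square$

**Proof of Lemma 3(b)** Let $R=AV-BV\Lambda$ and $\Xi=V^{\rm T}R=V^{\rm T}AV-\Lambda$, which is symmetric. Both $U$ and $V$ are $k$-sparse, so $\|\Xi\|\le t$ and $\|U^{\rm T}R\|\le t$. Define
$$A'=A-RV^{\rm T}B-BVR^{\rm T}+BV(\Xi+3tI)V^{\rm T}B.$$

Any $2k$ rows of $R$ have norm at most $\sqrt{2b_+}\,t$, and any $2k$ rows of $BV$ have norm at most $\sqrt{b_+}$. Therefore
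$$\|(A'-A,0)\|_{\rm sp}\le(2\sqrt2+4)b_+t\le7b_+t.$$
Direct multiplication gives $A'V=BV(\Lambda+3tI)$. So $\mathcal V$ is invariant, with eigenvalues at least $\lambda_r+3t$. We show that all other eigenvalues are at most $\lambda_r+2t$.

Put $C=U^{\rm T}BV$, $Y=I-C^2$, $P=\Lambda-\lambda_rI\succeq0$ and $Z=V-UC$. Then $U^{\rm T}BZ=0$ and $Z^{\rm T}BV=Y$, so
$$YP=Z^{\rm T}(A-\lambda_rB)Z-Z^{\rm T}R.$$
The first term on the right is negative semidefinite, and $\|Z^{\rm T}R\|\le2t$. By F3, $\|P^{1/2}YP^{1/2}\|\le2t$.

Let $V^{\rm T}By=0$, and put $W=U-VC$. Then $W^{\rm T}BW=Y$, $U^{\rm T}By=W^{\rm T}By$ and $y^{\rm T}A'y=y^{\rm T}Ay$. Since $A-\lambda_rB\preceq BUPU^{\rm T}B$,
$$y^{\rm T}(A'-\lambda_rB)y\le\|P^{1/2}W^{\rm T}By\|^2\le\|P^{1/2}YP^{1/2}\|\,\|y\|_B^2\le2t\|y\|_B^2.\qquad\square$$

**Proof of Theorem 4** The backward error is 1-Lipschitz in the pair and vanishes at $\mathcal U$. Hence
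$$\beta(\widehat{\mathcal U})\le\tilde\beta(\widehat{\mathcal U})+\epsilon\le\tilde\beta(\mathcal U)+\epsilon\le2\epsilon.$$
Lemma 3(a) gives both risk bounds. Letting $\epsilon\downarrow0$ in (4) gives exactness. If the data come from an instance $(A',B',\mathcal U')$ within $2\epsilon$ of $(A,B)$, then $\beta(\widehat{\mathcal U})\le4\epsilon$ and $\beta(\mathcal U')\le2\epsilon$. Lemma 3(a) and the triangle inequality bound the local risk. $\square$

**Proof of Theorem 5** Apply Lemma 3(b) with $t=\epsilon/(7b_+)$ in Case (a) and $t=2\epsilon/(7b_+)$ in Case (b). Then use Lemma 1 and take the supremum over $\mathcal V$. $\square$

## 9 Proofs of Propositions 1 and 2

**Proof of Proposition 1** Let $\mathcal S=\{1,\dots,k\}$. Choose orthonormal $u_1,h$ supported in $\mathcal S$, with ${\rm supp}(u_1)=\mathcal S$. Let $f$ have $2k$ nonzero entries, all outside $\mathcal S$ and equal to $(2k)^{-1/2}$. Set
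$$w=\sqrt{1-g}\,h+\sqrt g\,f,\qquad A=I+u_1u_1^{\rm T}+(1-g)ww^{\rm T},\qquad M=2I-A.$$
Then $\lambda_1=2$, $\lambda_2=2-g$, $0\preceq M\preceq I$, and $h^{\rm T}Mh=1-(1-g)^2\le2g$.

(a) We claim that every unit $k$-sparse $v$ satisfies
$$\|Mv\|_{(k)}\ge\tfrac14\sqrt g\,\sin\theta(u_1,v). \tag{11}$$
Let $z=v-(u_1^{\rm T}v)u_1$. It is $2k$-sparse, its norm is $\sin\theta(u_1,v)$, and $Mv=z-(1-g)(w^{\rm T}z)w$.

If $|w^{\rm T}z|\le\|z\|/\sqrt2$, then $\|z\|^2/2\le z^{\rm T}Mv\le\sqrt2\|z\|\,\|Mv\|_{(k)}$, which implies (11). Otherwise, choose $k$ coordinates in ${\rm supp}(f)$ on which $z$ vanishes. On these coordinates $Mv$ has norm
$$(1-g)|w^{\rm T}z|\sqrt{g/2}\ge\sqrt g\,\|z\|/4.$$
This proves (11).

Suppose $\ell(v,\phi)\le t=2\epsilon\le1/4$. Write $M_\phi=\cos\phi\,M+mI$ with $m=\sin\phi-2\cos\phi$. Then
$$-t\le u_1^{\rm T}M_\phi u_1=m\le v^{\rm T}M_\phi v\le t.$$
Hence $1\le|\sin\phi|+\cos\phi\le3\cos\phi+t$, so $\cos\phi\ge1/4$ and $\|Mv\|_{(k)}\le8t$. By (11), $\omega_1(2\epsilon)\le64\epsilon/\sqrt g$, and Theorem 2 gives the upper bound.

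For $0\le\alpha\le\pi/2$, the vector $v_\alpha=\cos\alpha\,u_1+\sin\alpha\,h$ is aligned and $k$-sparse. Its residual is at most $\sqrt{2g}\sin\alpha$, because $\|Mh\|^2\le h^{\rm T}Mh$. Thus $\omega(t)\ge\min\{1,t/\sqrt{2g}\}$ for all $t>0$, and Theorem 5 gives the lower bound.

(b) Take $E=\epsilon(u_1h^{\rm T}+hu_1^{\rm T})$ and $F=0$. Every unit $x$ satisfies $x^{\rm T}\widetilde Ax-2\le2\epsilon\sin\theta(u_1,x)$. With $\sin\alpha=\epsilon/(2g)\le1/2$, the feasible vector $v_\alpha$ satisfies
$$v_\alpha^{\rm T}\widetilde Av_\alpha-2\ge2\epsilon\sin\alpha\cos\alpha-2g\sin^2\alpha\ge\frac{\sqrt3-1}2\cdot\frac{\epsilon^2}g\ge\frac{\epsilon^2}{3g}.$$
So every maximizer has $\sin\theta\ge\epsilon/(6g)$. $\square$

**Proof of Proposition 2** Use coordinate $1$ together with distinct coordinates $i,i',i''$ for $2\le i\le r$. Put $a=\frac12\min\{1,\epsilon\sqrt{r-1}\}$ and
$$u_1=\sqrt{1-a^2}\,e_1+\frac a{\sqrt{r-1}}\sum_{i=2}^re_{i''},\qquad U=[u_1,e_2,\dots,e_r].$$
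Take
$$A=I+UU^{\rm T},\qquad B=I,\qquad E=\epsilon\sum_{i=2}^r(e_ie_{i'}^{\rm T}+e_{i'}e_i^{\rm T}),\qquad F=0.$$
The noise level is $\epsilon$, the gap is $1$, and $L=3$. So (4) gives $\mathcal R_\epsilon(\widehat{\mathcal U})\le108\epsilon$.

The nonzero diagonal blocks of the block diagonal matrix $\widetilde A-I$ are $u_1u_1^{\rm T}$ and $r-1$ copies of $\left(\begin{smallmatrix}1&\epsilon\\\epsilon&0\end{smallmatrix}\right)$. The latter has one positive eigenvalue $1+\zeta$, where $\zeta(1+\zeta)=\epsilon^2$ and hence $\zeta\ge\epsilon^2/2$.

Give the coordinates $1,i,i',i''$ the respective weights $1-a^2$, $1$, $\zeta$ and $a^2/(r-1)$. Give all other coordinates weight zero. On a support $\mathcal J$, the objective minus $r$ is at most the sum of the positive eigenvalues of $(\widetilde A-I)_{\mathcal J}$. Checking each block shows that this sum is at most the total weight of $\mathcal J$.

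Both bounds are attained on $\mathcal J_*=\{1\}\cup\{i,i':2\le i\le r\}$. Since $a^2/(r-1)\le\epsilon^2/4$, this is the unique heaviest set of size at most $k$. Every maximizer therefore vanishes on the coordinates $i''$, and its column space has distance at least $a$ from $u_1$. $\square$
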